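\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\RT}{R^{\mathrm{T}}_\epsilon}
\newcommand{\RG}{R^{\mathrm{G}}_\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{When does the Gaussian approximation of small jumps\\ improve a L\'evy state-space filter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system driven by a normal variance-mean L\'evy process is often filtered by keeping the subordinator jumps above a level $\epsilon$ and replacing the rest with a moment-matched Brownian motion. We ask whether this Brownian term improves the filter. We treat exact filters for a scalar output observed in white noise of intensity $r\to0$, under integrated squared error. The subordinator has finite variance and a positive continuous L\'evy density that behaves like $z^{-1-\kappa}$ at the origin, $0\le\kappa<1$. The answer depends on the size of $\epsilon$ relative to an explicit power $\epsilon_r$ of $r$. If $\epsilon/\epsilon_r\to0$, the Brownian term reduces the excess error by an unbounded factor, even for the normal-Gamma process, whose small jumps are not asymptotically Gaussian. If $\epsilon/\epsilon_r\to\infty$ (faster than a specified power of $\log(1/r)$ when $\kappa=0$), it \emph{increases} the error by an unbounded factor, even for processes whose small jumps are asymptotically Gaussian. The cause is an explicit error floor that holds for every signal. For $\kappa>0$ we give matching upper and lower bounds in both regimes and, in the second, a reduced Brownian variance that attains the best possible order. For $\kappa=0$ we find the exact leading constants for the optimal filter and, when $\epsilon\ge r$, for plain truncation.
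\end{abstract}

\section{Introduction}

State-space models driven by L\'evy processes describe signals that mix gradual motion with sudden changes, such as the paths of manoeuvring targets~\cite{Gan}. If the driving process is a normal variance-mean (NVM) mixture, the model is Gaussian given the jumps of a subordinator, and it can be filtered by averaging Kalman filters over those jumps~\cite{GRK,TKG}. Infinitely many jumps occur in every interval, so only those above a level $\epsilon$ are kept. The remainder, called the residual, is replaced by a Brownian motion with the same mean and variance.

We examine this practice for the system
\begin{equation}\label{eq:model}
d\bX(t)=\bA\bX(t)\,dt+\bh\,dW(t),\qquad S(t)=\bH\bX(t),\qquad dY(t)=S(t)\,dt+\sqrt r\,dB_0(t),
\end{equation}
on $0\le t\le1$. Here $\bX(t)\in\R^P$, $\bX(0)=0$, $W$ is a scalar NVM process, $\bH$ is a row vector, and $B_0$ is an independent Brownian motion.

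Tapia Costa, Kontoyiannis and Godsill~\cite{TKG} justify the Brownian replacement by a functional central limit theorem. It applies to normal tempered stable and generalised hyperbolic processes. They show that it fails for the normal-Gamma process, and ask whether a Gaussian residual might still improve inference there. That it improves inference when the limit theorem does hold seems not to have been questioned. We ask: \emph{if the data come from the untruncated system, is the filter with the Gaussian residual more accurate than the filter that simply discards the residual?}

Let $\RG$ and $\RT$ be the integrated mean-square errors of these two filters for $S$, and let $R^*$ be that of the optimal filter. Assume that the subordinator has index $\kappa\in[0,1)$ in the sense of~\eqref{eq:ass} below, and that there is a least integer $m\ge0$ with $g_0:=\bH\bA^m\bh\ne0$. Put
\begin{equation}\label{eq:exponents}
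\alpha=\frac1{1+(2m+1)\kappa},\qquad \beta=1-\kappa\alpha,\qquad \epsilon_r=r^\alpha,\qquad \ell=\log\frac1r .
\end{equation}
Theorems~\ref{thm:stable}--\ref{thm:fine} show that, as $r\to0$ with $0<\epsilon\le1$,
\begin{align*}
\frac{\RG-R^*}{\RT-R^*}&\to0&&\text{if }\epsilon/\epsilon_r\to0,\\
\frac{\RG}{\RT}&\to\infty&&\text{if }\epsilon/\epsilon_r\to\infty\ \ (\kappa>0),\quad\text{or}\quad \epsilon/(\epsilon_r\ell^{4m+4})\to\infty\ \ (\kappa=0).
\end{align*}
Asymptotic normality of the residual is therefore neither necessary nor sufficient for its Gaussian approximation to help. For $\kappa>0$ and $\epsilon\ge\epsilon_r$, discarding the residual costs only a power of $\log(e\epsilon/\epsilon_r)$, while approximating it costs a power of $\epsilon/\epsilon_r$. A model with a Brownian part makes the filter follow the observation noise at all times, and Theorem~\ref{thm:floor} shows that the jumps of the model cannot undo this. The truncated model can still follow small movements, because a retained jump may have a small Gaussian multiplier.

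Gaussian approximation of small jumps was analysed by Asmussen and Rosi\'nski~\cite{AR}. Fournier~\cite{Fournier} bounds its strong error, Kohatsu-Higa, Ortiz-Latorre and Tankov~\cite{KOT} study the weak error of higher-order versions, and Carpentier, Duval and Mariucci~\cite{CDM} give sharp total variation bounds for discrete samples. These results compare processes or their laws, and do not rank the resulting filters. Small-noise filtering is studied by van Handel~\cite{vH}, filtering of compound Poisson signals by Makhnin~\cite{Makhnin}, and misspecified filters in general by Gonz\'alez et al.~\cite{GACM}. Agapiou and Wang~\cite{AW} show that purely Gaussian priors are suboptimal for spatially inhomogeneous signals. Our floor applies to priors that also contain jumps.

Our starting point is the identity between filtering error and relative entropy due to Duncan~\cite{Duncan} and Weissman~\cite{Weissman}. The closest quantitative work is that of Aurzada and Dereich~\cite{AD} on coding L\'evy processes. For $S=W$, the order of $R^*/r$ is the one that their coding rates suggest, and we borrow their device of locating larger jumps more precisely. The constant in Theorem~\ref{thm:gamma} for $m=0$ reflects the same count as Merhav's redundancy bound for piecewise constant sources~\cite{Merhav}, in which the time of a change costs twice as much as its size.

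\section{Background: truncated models and their filters}

\subsection{NVM processes and truncation}

Let $Z$ be a driftless subordinator whose L\'evy density $Q$ is positive and continuous on $(0,\infty)$. We assume throughout that
\begin{equation}\label{eq:ass}
\lim_{z\downarrow0}z^{1+\kappa}Q(z)=\nu\in(0,\infty)\quad\text{for some }\kappa\in[0,1),\qquad \int_0^\infty z^2Q(z)\,dz<\infty .
\end{equation}
The driving process is $W(t)=\mu Z(t)+B(Z(t))$, where $\mu\in\R$ and $B$ is an independent Brownian motion. A scale factor can be absorbed in $\bh$. We use the shot-noise form
\[
W(t)=\sum_i w_i\one(V_i\le t),\qquad w_i=\mu Z_i+\sqrt{Z_i}\,U_i,
\]
where $(V_i,Z_i)$ is a Poisson process with intensity $dt\,Q(z)dz$ and the $U_i$ are independent standard normals. Write
\[
\lambda_\epsilon=\int_\epsilon^\infty Q(z)\,dz,\qquad M^{(n)}_\epsilon=\int_0^\epsilon z^nQ(z)\,dz,\qquad \sigma_\epsilon^2=M^{(1)}_\epsilon+\mu^2M^{(2)}_\epsilon .
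\]
The letters $c,C$ denote positive constants that depend only on $\bA,\bh,\bH,\mu,Q$, and $x\asymp y$ means $cy\le x\le Cy$. For $0<\epsilon\le1$ and fixed $n\geq1$ we have $M^{(n)}_\epsilon\asymp\epsilon^{n-\kappa}$. Also $\lambda_\epsilon\asymp\epsilon^{-\kappa}$ if $\kappa>0$, and $\lambda_\epsilon\asymp\log(e/\epsilon)$ if $\kappa=0$. In both cases $M^{(1)}_\epsilon\le C\epsilon\lambda_\epsilon$.

For $\epsilon,\zeta\in[0,1]$, the \emph{model $(\epsilon,\zeta)$} is~\eqref{eq:model} with $W$ replaced by
\[
W_{\epsilon,\zeta}(t)=\sum_{i:\,Z_i>\epsilon}w_i\one(V_i\le t)+\mu M^{(1)}_\zeta t+\sigma_\zeta B_1(t),
\]
where $B_1$ is a further independent Brownian motion. Thus $(0,0)$ is the true model, $(\epsilon,0)$ discards the residual, and $(\epsilon,\epsilon)$ is the approximation of~\cite{TKG}. The L\'evy density of $W_{\epsilon,\zeta}$ is
\[
\pi_\epsilon(x)=\int_\epsilon^\infty\mathcal N(x;\mu z,z)Q(z)\,dz .
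\]

\subsection{Filtering error and relative entropy}

Let $\|\cdot\|$ be the norm of $L^2=L^2[0,1]$. Put $g(t)=\bH e^{\bA t}\bh$ and $g_u(t)=g(t-u)\one(t\ge u)$. Then $S=\int_0^1g_u\,dW(u)$, and $g(t)\sim g_0t^m/m!$ as $t\to0$.

Denote by $\Pi_{\epsilon,\zeta}$ and $\PP_{\epsilon,\zeta}$ the laws of $S$ and $Y$ in the model $(\epsilon,\zeta)$, and by $\PP_s$ the law of $Y$ when the signal is a fixed $s\in L^2$. The filter $\hat S_{\epsilon,\zeta}(t)$ is the conditional mean of $S(t)$ given $(Y(u))_{u\le t}$, computed in that model. Its errors on a fixed signal and on the true random signal are
\[
R_s(\epsilon,\zeta)=\E_s\|s-\hat S_{\epsilon,\zeta}\|^2,\qquad R(\epsilon,\zeta)=\int R_s(\epsilon,\zeta)\,\Pi_{0,0}(ds).
\]
In this notation $R^*=R(0,0)$, $\RT=R(\epsilon,0)$ and $\RG=R(\epsilon,\epsilon)$.

Weissman's theorem~\cite{Weissman} concerns two signal laws with finite $\E\|S\|^2$ and observation laws $\PP,\PP'$. If the first law is true, the error of the filter built on the second exceeds the optimal error by $2rD(\PP\|\PP')$, where $D$ is relative entropy. Taking the first law to be a point mass, or $\Pi_{0,0}$, gives
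\begin{equation}\label{eq:weissman}
R_s(\epsilon,\zeta)=2rD(\PP_s\|\PP_{\epsilon,\zeta}),\qquad R(\epsilon,\zeta)-R^*=2rD(\PP_{0,0}\|\PP_{\epsilon,\zeta}).
\end{equation}
We use convexity, the chain rule and data processing for $D$ without comment. In particular, if an event has probability $p$ under $\PP$ and $q$ under $\PP'$, then
\begin{equation}\label{eq:event}
D(\PP\|\PP')\ge p\log\frac{p}{eq}.
\end{equation}

\section{The error floor of a Gaussian residual}

Define $Gf=\int_0^1g_uf(u)\,du$. The Brownian part of the model $(\epsilon,\zeta)$ contributes a Gaussian signal with mean $\bar s=\mu M^{(1)}_\zeta G1$ and covariance $\sigma_\zeta^2GG^*$. Let $ra_1\ge ra_2\ge\cdots$ be the eigenvalues of this covariance, and let $f_k$ be the coordinates of $f\in L^2$ in an orthonormal eigenbasis. Set
\begin{gather*}
F_\zeta=r\sum_k\Big[\log(1+a_k)-\frac{a_k}{1+a_k}\Big],\qquad \|f\|_*^2=\sum_k\frac{f_k^2}{1+a_k},\\
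K_\epsilon(s)=\inf_{\Pi'}\Big\{2rD(\Pi'\|\Pi_{\epsilon,0})+\int\|s-s'\|^2\,\Pi'(ds')\Big\},
\end{gather*}
where $\Pi'$ ranges over laws on $L^2$. Note that $F_\zeta$ increases with $\zeta$.

The lower bound below uses the optimality condition for a mixing distribution, as in Lindsay~\cite{Lindsay}. The upper bound is a version of Barron's resolvability bound~\cite{Barron}.

\begin{theorem}\label{thm:floor}
For all $r>0$, $\epsilon,\zeta\in[0,1]$ and $s,f\in L^2$,
\begin{equation}\label{eq:floor}
F_\zeta\le R_s(\epsilon,\zeta)\le F_\zeta+2K_\epsilon(s-f)+2\|f-\bar s\|_*^2 .
\end{equation}
For the true signal $S$,
\begin{equation}\label{eq:twofilters}
\RT\le\E K_\epsilon(S),\qquad F_\epsilon\le\RG\le F_\epsilon+2\E K_\epsilon(S)+Cr .
\end{equation}
As $\sigma_\zeta^2/r\to\infty$,
\begin{equation}\label{eq:Fasymp}
F_\zeta\sim(2m+1)\,r\sum_k\frac{a_k}{1+a_k}\sim\frac{2m+1}{(2m+2)\sin\frac{\pi}{2m+2}}\;r\Big(\frac{g_0^2\sigma_\zeta^2}{r}\Big)^{1/(2m+2)} .
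\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma_v$ be the law of $Y$ for a Gaussian signal with mean $v$ and covariance $\sigma_\zeta^2GG^*$, so that $\PP_{\epsilon,\zeta}=\int\Gamma_{s'+\bar s}\,\Pi_{\epsilon,0}(ds')$. Under $\Gamma_v$ the coordinates of $dY/\sqrt r$ are independent with laws $\mathcal N(v_k/\sqrt r,1+a_k)$. Under $\PP_s$ they equal $s_k/\sqrt r+\xi_k$, with independent standard normals $\xi_k$. Hence $2rD(\PP_s\|\Gamma_s)=F_\zeta$. With $\theta=(s'+\bar s-s)/\sqrt r$, \eqref{eq:weissman} gives
\[
R_s(\epsilon,\zeta)=F_\zeta-2r\,\E_s\log\int e^{\Lambda(s')}\,\Pi_{\epsilon,0}(ds'),\qquad
\Lambda(s')=\log\frac{d\Gamma_{s'+\bar s}}{d\Gamma_s}=\sum_k\frac{\theta_k\xi_k-\theta_k^2/2}{1+a_k}.
\]
For every $s'$,
\[
\E_se^{\Lambda(s')}=\exp\Big(-\frac12\sum_k\frac{a_k\theta_k^2}{(1+a_k)^2}\Big)\le1 ,
\]
so Jensen's inequality proves the lower bound in~\eqref{eq:floor}.

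Jensen's inequality also gives $-\log\int e^\Lambda d\Pi_{\epsilon,0}\le D(\Pi'\|\Pi_{\epsilon,0})-\int\Lambda\,d\Pi'$. Taking expectations,
\[
R_s(\epsilon,\zeta)\le F_\zeta+2rD(\Pi'\|\Pi_{\epsilon,0})+\int\|s-s'-\bar s\|_*^2\,\Pi'(ds').
\]
For $\zeta=0$ this says $R_s(\epsilon,0)\le K_\epsilon(s)$. In general it yields the upper bound in~\eqref{eq:floor}, since $\|\cdot\|_*\le\|\cdot\|$. To finish~\eqref{eq:twofilters}, take $f=0$ and note that, for $\zeta>0$,
\[
\|\bar s\|_*^2=(\mu M^{(1)}_\zeta)^2\big\langle G1,(I+\sigma_\zeta^2GG^*/r)^{-1}G1\big\rangle\le r(\mu M^{(1)}_\zeta)^2/\sigma_\zeta^2\le Cr .
\]

Finally, let $\mathcal Jf(t)=\int_0^tf$. Its singular values are $s_k(\mathcal J)=1/(\pi(k-\frac12))$. Since $\mathcal J+\mathcal J^*$ has rank one, $\mathcal J^{m+1}(\mathcal J^*)^{m+1}$ is a finite-rank perturbation of $(\mathcal J\mathcal J^*)^{m+1}$, and so $s_k(\mathcal J^{m+1})\sim(\pi k)^{-m-1}$. Now $G=g_0\mathcal J^{m+1}+\mathcal J^{m+1}G'$, where $G'$, convolution with $g^{(m+1)}$, is compact. The second term has singular values $o(k^{-m-1})$, so the Ky Fan inequalities give $s_k(G)\sim|g_0|(\pi k)^{-m-1}$. Put $n=2m+2$ and $x=(g_0^2\sigma_\zeta^2/r)^{1/n}$. Comparing monotone sums with integrals, as $x\to\infty$,
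\begin{align*}
\sum_k\log(1+a_k)&\sim\frac x\pi\int_0^\infty\log(1+y^{-n})\,dy=\frac{x}{\sin(\pi/n)},\\
\sum_k\frac{a_k}{1+a_k}&\sim\frac x\pi\int_0^\infty\frac{dy}{1+y^n}=\frac{x}{n\sin(\pi/n)} .
\end{align*}
This proves~\eqref{eq:Fasymp}.
\end{proof}

The lower bound uses nothing about $\Pi_{\epsilon,0}$. It persists whatever independent jump process of finite variance is added to the Brownian term.

\section{Approximation of the signal by a truncated model}

\subsection{Preliminaries}

Two elementary lemmas, proved in Appendix~\ref{app:local}, let us work on short intervals although the system has memory. The constant $\delta_0\in(0,1)$ depends only on $\bA,\bh,\bH$.

Call $\phi,\psi\in C_c^\infty$ a \emph{test pair} on an interval $J\subset[0,1]$ if both are supported inside $J$ and $\langle\phi,g_u\rangle=\psi(u)$ for all $u\in[0,1]$. Its statistic is
\[
T=\int\phi\,dY=\int\psi\,dW+\sqrt r\int\phi\,dB_0 .
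\]
Statistics from disjoint intervals are independent under every $\PP_s$ and every $\PP_{\epsilon,\zeta}$. The relative entropy between two of these laws is therefore at least the sum of the relative entropies of the statistics from each interval.

\begin{lemma}\label{lem:test}
Let $J\subset[0,1]$ have length $\delta\le\delta_0$.
\begin{enumerate}
\item[(i)] There is a test pair on $J$ with $\|\phi\|=1$, $|\psi|\le C\delta^{m+1/2}$, and $\psi\ge c\delta^{m+1/2}$ on the middle half of $J$.
\item[(ii)] There are two test pairs on $J$ with $\|\phi\|\le C\delta^{-P}$, for which $\psi(u)=1$ and $\psi(u)=u$, respectively, on the middle half of $J$.
\end{enumerate}
\end{lemma}

Say that nodes $t_1,\dots,t_P$ are \emph{spread} in $J$ if $t_j$ lies in the $2j$-th of $2P$ equal subintervals of $J$. Set $g_t=0$ for $t>1$, and
\[
\rho=3\ \text{ if }m=0,\qquad \rho=2\ \text{ if }m\ge1 .
\]

\begin{lemma}\label{lem:interp}
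Let $t_1,\dots,t_P$ be spread in an interval $J\subset[0,2]$ of length $\delta\le\delta_0$. There are smooth functions $b_1,\dots,b_P$ such that, for $u\in[0,1]$,
\[
\tilde g_u=g_u-\sum_jb_j(u)g_{t_j}
\]
vanishes outside the convex hull of $\{u\}\cup J$. If $u$ is within distance $k\delta$ of $J$, where $k\ge1$, then
\[
|b_j(u)|^2+\delta^{-2m-1}\|\tilde g_u\|^2\le Ck^{4P}.
\]
If $u,u'$ are within distance $\delta$ of $J$, then
\[
|b_j(u)-b_j(u')|^2+\delta^{-2m-1}\|\tilde g_u-\tilde g_{u'}\|^2\le C\big(|u-u'|/\delta\big)^{2/(\rho-1)} .
\]
\end{lemma}

\subsection{A bound on $K_\epsilon$}

Let $S^\zeta$ be the signal driven by the true jumps with $Z_i>\zeta$, so that $S^0=S$. The cost, in a truncated model, of reproducing a jump with subordinator size $z$ to precision $\sqrt\eta$ will be
\[
\omega_\eta(z)=\frac{\rho-1}2\log\frac z\eta+\Big(\kappa+\frac12\Big)\log\frac{\epsilon\vee z}\eta .
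\]

\begin{proposition}\label{prop:K}
Let $\epsilon,\eta\in(0,1]$ and $\zeta\in[0,1]$. Let $N\ge1/\delta_0$ be an integer, $\delta=1/N$ and $n=2+\delta\lambda_{\eta\vee\zeta}$. If $N\eta^\kappa\le2/\delta_0$ and $n\eta\le1$, then
\[
\frac{\E K_\epsilon(S^\zeta)}{2r}\le\lambda_\epsilon+\int_{\eta\vee\zeta}^\infty\omega_\eta(z)Q(z)\,dz+CN\Big[n\log n+\log\Big(1+\frac\epsilon\eta\Big)+\frac{n^2\eta\delta^{2m+1}}r\Big].
\]
\end{proposition}

\begin{proof}
We construct a random signal $S'$ with finitely many jumps, and take for $\Pi'$ its conditional law given all the $(V_i,Z_i,U_i)$.

\emph{Construction.} Split $[0,1]$ into cells $I_1,\dots,I_N$ of length $\delta$, and let $I_{N+1}=[1,1+\delta]$. Call a jump large if $Z_i>\eta\vee\zeta$. For a large jump put
\[
v_i=Z_i+\mu^2Z_i^2=\E[w_i^2\mid Z],\qquad d_i=\delta(\eta/v_i)^{(\rho-1)/2}\le\delta .
\]
Make the following draws independently. For each large jump, draw $V_i'$ uniformly from an interval of length $d_i$ that contains $V_i$ and lies in its cell. In each cell $I_k$, draw spread nodes $t_{kj}$, each uniform on its subinterval. Draw perturbations $\gamma_i,\gamma_{kj}$ uniformly from $[0,\sqrt\eta]$. Let $b_{kj}$ and $\tilde g_{k,u}$ be the functions of Lemma~\ref{lem:interp} for the nodes in $I_k$. Put $\Delta_0=0$ and, for scalar or $L^2$-valued $f$,
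\[
\Delta_k(f)=\int_{I_k}f\,dW_{\zeta,0}-\sum_{i\text{ large},\,V_i\in I_k}(w_i+\gamma_i)f(V_i')-\sum_j\gamma_{kj}f(t_{kj}).
\]
Let $S'$ be driven by jumps of size $w_i+\gamma_i$ at the times $V_i'$, together with \emph{correcting} jumps of size $\Delta_{k-1}(b_{kj})+\gamma_{kj}$ at the times $t_{kj}$, $k\le N$. The correcting jumps cancel the future effect of the errors made in the preceding cell. Indeed,
\begin{equation}\label{eq:telescope}
S^\zeta-S'=\sum_{k=1}^N\Delta_k(\tilde g_{k+1,\cdot}),
\end{equation}
and the $k$-th term is supported in $I_k\cup I_{k+1}$.

\emph{Distance.} Suppose that $f$ is independent of the variables in $\Delta_k$, and that on $I_k$ it satisfies $\|f(u)\|\le1$ and $\|f(u)-f(u')\|^2\le(|u-u'|/\delta)^{2/(\rho-1)}$. The jumps that are not large contribute to $\Delta_k(f)$ only if $\zeta<\eta$. Their contribution then has second moment at most $C\delta M^{(1)}_\eta\le Cn\eta$. Given $Z$, a large jump contributes $w_i(f(V_i)-f(V_i'))-\gamma_if(V_i')$, whose second moment is at most $4\eta$ by the choice of $d_i$. The number of large jumps in $I_k$ is Poisson with mean $n-2$. Minkowski's inequality gives $\E\|\Delta_k(f)\|^2\le Cn^2\eta$. By Lemma~\ref{lem:interp} and~\eqref{eq:telescope}, each correcting jump has second moment at most $Cn^2\eta$, and
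\begin{equation}\label{eq:dist}
\E\|S^\zeta-S'\|^2\le CNn^2\eta\delta^{2m+1}.
\end{equation}

\emph{Relative entropy.} Fix the true jumps and the draws in the cells before $I_k$. List the $n_k$ pairs (time, size) of the jumps of $S'$ in $I_k$. On its support this list has the constant density $\prod(d\sqrt\eta)^{-1}$, where $d=d_i$ for a large jump and $d=\delta/(2P)$ for a correcting jump. The model $(\epsilon,0)$ gives a list with sizes $x_1,\dots,x_{n_k}$ the density $e^{-\delta\lambda_\epsilon}\prod\pi_\epsilon(x_l)/n_k!$. Forgetting the order of the list can only reduce relative entropy. The chain rule over cells now gives
\begin{equation}\label{eq:entropy}
\E D(\Pi'\|\Pi_{\epsilon,0})\le\lambda_\epsilon+\sum_k\E\log n_k!+\E\sum\log\frac1{d\sqrt\eta\,\pi_\epsilon(x)},
\end{equation}
where the last sum runs over the jumps of $S'$. From $\log n_k!\le n_k\log n+n_k^2/n$ we get $\E\log n_k!\le Cn\log n$.

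For $|x|\le1$, restrict the integral defining $\pi_\epsilon(x)$ to $\epsilon+x^2\le z\le2(\epsilon+x^2)$. For $|x|>1$, restrict it to $1\le z\le2$. In both cases
\[
-\log\pi_\epsilon(x)\le(\kappa+\tfrac12)\log(\epsilon+x^2)+x^2+C .
\]
By Jensen's inequality, a jump with second moment at most $v$ therefore contributes to~\eqref{eq:entropy} at most
\[
\log\frac\delta d+\log(N\eta^\kappa)+\Big(\kappa+\frac12\Big)\log\frac{\epsilon+v}\eta+v+C .
\]
For a large jump, condition on $Z$ and take $v=4v_i$. The contribution is at most $\omega_\eta(Z_i)+C(1+Z_i^2)$, and the terms $C(1+Z_i^2)$ have expected sum at most $CNn$. For each of the $NP$ correcting jumps take $v=Cn^2\eta\le Cn$. The contribution is at most $C[n+\log(1+\epsilon/\eta)]$. Adding these bounds and using~\eqref{eq:dist} completes the proof.
\end{proof}

\section{Coarse truncation}

\subsection{Positive index}

When $\kappa>0$, subordinator jumps of size about $\eta$ are a time $\delta\asymp\eta^{-\kappa}$ apart. In that time such a jump produces signal energy of order $\eta\delta^{2m+1}$. The level $\epsilon_r$ in~\eqref{eq:exponents} is the size at which this energy is of order $r$.

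\begin{theorem}\label{thm:stable}
Let $0<\kappa<1$. For all small $r$ and all $\epsilon\in[\epsilon_r,1]$, with $L=\log(e\epsilon/\epsilon_r)$,
\[
R^*\asymp r^\beta,\qquad \RT\asymp r^\beta L^\beta,\qquad \RG\asymp r^\beta(\epsilon/\epsilon_r)^{(1-\kappa)/(2m+2)} .
\]
If $\epsilon/\epsilon_r\to\infty$, then $\RG\sim F_\epsilon$. Moreover, with $\zeta_*=\epsilon_rL^{(2m+2)\alpha}$,
\[
\inf_{0\le\zeta\le1}R(\epsilon,\zeta)\asymp R(\epsilon,\zeta_*)\asymp r^\beta L^{(1-\kappa)\alpha}.
\]
\end{theorem}

Since $(1-\kappa)\alpha<\beta$, a small Brownian term does improve on truncation when $L$ is large. The one used here is matched to the jumps below $\zeta_*$, a level within a logarithmic factor of $\epsilon_r$.

\begin{proof}
Note that $1\le L\le1+\ell$. As $\epsilon_r^{1-\kappa}/r=\epsilon_r^{-(2m+2)\kappa}\to\infty$, \eqref{eq:Fasymp} gives
\begin{equation}\label{eq:Forder}
F_\zeta\asymp r^\beta(\zeta/\epsilon_r)^{(1-\kappa)/(2m+2)},\qquad \epsilon_r\le\zeta\le1 .
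\end{equation}
Put $N_*=L\zeta_*^{-\kappa}=r^{\beta-1}L^{(1-\kappa)\alpha}$. Direct substitution shows that
\begin{equation}\label{eq:star}
F_{\zeta_*}\asymp rN_*,\qquad \zeta_*N_*^{-2m-1}=rL,\qquad \sigma_{\zeta_*}^2N_*^{-2m-2}\asymp r .
\end{equation}

\emph{Upper bounds.} We use $\int_y^\infty\log(z/y)Q(z)\,dz\le Cy^{-\kappa}$ for $y\le1$. Apply Proposition~\ref{prop:K} with
\begin{equation}\label{eq:choice1}
\zeta=0,\qquad \eta=(rL)^\alpha\in[\epsilon_r,\epsilon],\qquad N=\lceil\eta^{-\kappa}\rceil .
\end{equation}
Then $n\le C$, $\lambda_\epsilon\le CN$, $\eta\delta^{2m+1}\asymp rL$ and $\omega_\eta(z)\le C(L+\log(z/\eta))$. Hence $\E K_\epsilon(S)\le CrNL\asymp(rL)^\beta$. With~\eqref{eq:twofilters} and~\eqref{eq:Forder}, this proves the upper bound for $\RT$ and both claims about $\RG$. Since $R^*\le\RT$, the choice $\epsilon=\epsilon_r$ gives $R^*\le Cr^\beta$.

Next apply Proposition~\ref{prop:K} with $\zeta=\zeta_*$, $N=\lceil\zeta_*^{-\kappa}\rceil$ and $\eta=r\zeta_*^{-(2m+1)\kappa}\le\epsilon_r$. Now $n\le C$, $\eta\delta^{2m+1}\le r$ and $\log((\epsilon\vee\zeta_*)/\eta)\le CL$. Thus $\E K_\epsilon(S^{\zeta_*})\le Cr(\lambda_\epsilon+NL)\le CrN_*$. In~\eqref{eq:floor} take $s=S$ and $f=S-S^{\zeta_*}$. This $f$ has mean $\bar s$ and covariance $\sigma_{\zeta_*}^2GG^*$, so
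\[
\E\|f-\bar s\|_*^2=r\sum_k\frac{a_k}{1+a_k}\le CF_{\zeta_*}.
\]
It follows that $R(\epsilon,\zeta_*)\le CrN_*$.

\emph{Lower bounds.} Given $N$, let $T_1,\dots,T_N$ be the statistics of Lemma~\ref{lem:test}(i) on the cells of length $\delta=1/N$, with functions $\psi_k$. First let $N=\lceil\epsilon_r^{-\kappa}\rceil$, and write $I$ for mutual information. By~\eqref{eq:weissman}, and since $Z,S,T_k$ form a Markov chain,
\[
R^*\ge2r\sum_kI(S;T_k)\ge2r\sum_kI(S;T_k\mid Z)=r\sum_k\E\log\Big(1+\frac1r\int\psi_k^2\,dZ\Big).
\]
With probability at least $c$, the middle half of the $k$-th cell contains a jump $Z_i>\epsilon_r$, and then $\int\psi_k^2dZ\ge cr$. So $R^*\ge crN\ge cr^\beta$. Since $R(\epsilon,\zeta)\ge R^*$, this also proves the remaining lower bounds when $L$ is bounded.

Assume now that $L$ is large. For $\zeta\ge\zeta_*$ we have $R(\epsilon,\zeta)\ge F_{\zeta_*}\ge crN_*$. Two cases remain, and we treat them together. The first is~\eqref{eq:choice1}. The second is $\zeta\le\zeta_*$, $\eta=\zeta_*$, $N=\lceil N_*\rceil$. In both, using~\eqref{eq:star} for the second,
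\[
\eta\delta^{2m+1}\asymp rL,\qquad c/L\le\delta\eta^{-\kappa}\le1,\qquad \sigma_\zeta^2\delta^{2m+2}\le Cr,\qquad \delta\lambda_\epsilon\le CLe^{-\kappa L}.
\]
In the true model, the middle half of a cell contains a jump $Z_i>\eta$ with probability at least $c\delta\eta^{-\kappa}$. On this event $T_k$ is Gaussian given $Z$, with variance at least $c_1rL$ for a constant $c_1>0$. So the event $|T_k|>\sqrt{c_1rL}$ has probability $p\ge c\delta\eta^{-\kappa}\ge c/L$. In the model $(\epsilon,\zeta)$, given that the cell has no jump, $T_k$ is Gaussian with second moment at most $Cr$. The same event therefore has probability $q\le\delta\lambda_\epsilon+Ce^{-cL}\le Ce^{-cL}$. By~\eqref{eq:weissman} and~\eqref{eq:event},
\[
R(\epsilon,\zeta)\ge crN\,\delta\eta^{-\kappa}L=crL\eta^{-\kappa}.
\]
This is $c(rL)^\beta$ in the first case and $crN_*$ in the second.
\end{proof}

\subsection{Index zero}

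When $\kappa=0$ we have $\epsilon_r=r$. The visible jumps are far enough apart to be analysed one at a time, and this yields exact constants.

\begin{theorem}\label{thm:gamma}
Let $\kappa=0$. As $r\to0$, uniformly in $\epsilon\in[r,1]$,
\[
R^*\sim\frac{\rho\nu}2\,r\ell^2,\qquad \RT\sim\frac\nu2\,r\Big[\rho\ell^2+\log^2\frac\epsilon r\Big],\qquad F_\epsilon\le\RG\le F_\epsilon+Cr\ell^2 .
\]
In particular, if $\epsilon/(r\ell^{4m+4})\to\infty$, then $\RG\sim F_\epsilon$ and $\RG/\RT\to\infty$.
\end{theorem}

\begin{proof}
Put $\Theta=\frac\nu4[\rho\ell^2+\log^2((\epsilon\vee r)/r)]$. Apply Proposition~\ref{prop:K} with $\zeta=0$, $\eta=r/\ell$ and $N=\lceil1/\delta_0\rceil$. Then $n\asymp\ell$. Since $zQ(z)\to\nu$, the integral in the proposition is $\Theta+o(\ell^2)$, and the other terms are $O(\ell\log\ell)$. By~\eqref{eq:twofilters} this proves the upper bound for $\RT$ and the bounds for $\RG$. The choice $\epsilon=r$ gives the upper bound for $R^*$. The last assertion follows from~\eqref{eq:Fasymp}.

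It remains to show that $R(\epsilon,0)\ge2r(\Theta-o(\ell^2))$, uniformly in $\epsilon\in\{0\}\cup[r,1]$. Let $\Omega$ be the event that the true jumps satisfy the following conditions:
\begin{enumerate}
\item[(a)] the times $V_i$ with $Z_i>r$ are more than $\ell^{-3}$ from each other and from $0$ and $1$;
\item[(b)] $\sum_{Z_i\le r}|w_i|\le\ell\sqrt r$;
\item[(c)] $|w_i|\ge y_i:=\ell^{-2}\sqrt{Z_i}$ whenever $Z_i>r$.
\end{enumerate}
Since $\lambda_r\le C\ell$, first-moment bounds give $\PP(\Omega^c)\le C/\ell$.

Fix a realisation in $\Omega$, with signal $s$. Let $\mathcal I$ be the set of $i$ with $r\ell^{8m+12}\le Z_i\le1$. For $i\in\mathcal I$, let $J_i\subset J_i'$ be the intervals centred at $V_i$ with lengths $d_i$ and $\ell^{-3}$, where $d_i=r\ell^8/Z_i$ if $m=0$ and $d_i=\ell^{-4}$ if $m\ge1$. The $J_i'$ are disjoint, and
\[
d_i\le\ell^{-4},\qquad y_i\ge\ell^4\sqrt r,\qquad y_id_i^{m+1/2}\ge\ell^2\sqrt r .
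\]
Let $T_0$ be the statistic of Lemma~\ref{lem:test}(i) on $J_i$, and let $T_1,T_2$ be those of Lemma~\ref{lem:test}(ii) on $J_i'$. By (a)--(c), $|\E_sT_0|\ge4h_i$, where $h_i=c_1y_id_i^{m+1/2}$ for a constant $c_1>0$. Put $a=\ell^{3P+1}\sqrt r$ and
\[
E_i=\big\{|T_0|\ge2h_i,\ \ |T_1-\E_sT_1|\le a,\ \ |T_2-\E_sT_2|\le a\big\}.
\]
Chebyshev's inequality gives $\PP_s(E_i)\ge1-C\ell^{-2}$.

We now bound $\PP_{\epsilon,0}(E_i)$. For $z\le1$ we have $\mathcal N(x;\mu z,z)Q(z)\le Cz^{-3/2}e^{-x^2/(4z)}$, and hence
\begin{equation}\label{eq:piupper}
\pi_\epsilon(x)\le C+\frac C{|x|\vee\sqrt\epsilon}.
\end{equation}
Let $y'=y_i/\ell^2$. In the model $(\epsilon,0)$, the event $E_i$ requires one of three things.

First, the noise term of $T_0$ may exceed $h_i$ in modulus. This has probability at most $2e^{-c\ell^4}$.

Second, the jumps in $J_i$ of modulus at most $y'$ may have total modulus $\Sigma\ge cy_i$. By~\eqref{eq:piupper},
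\[
\E e^{\Sigma/y'}=\exp\Big(d_i\int_{|x|\le y'}(e^{|x|/y'}-1)\pi_\epsilon(x)\,dx\Big)\le C,
\]
so this has probability at most $Ce^{-c\ell^2}$.

Third, there may be a jump of size $x$, with $|x|>y'$, at a time $u\in J_i$, while $(T_1,T_2)$ lies in a given square $\mathcal S$ of side $2a$. Such a jump adds $(x,xu)$ to $(T_1,T_2)$. By the Mecke formula~\cite[Theorem~4.1]{LP}, the probability is at most
\[
\E\int_{|x|>y'}\int_{J_i}\one\{(T_1,T_2)+(x,xu)\in\mathcal S\}\,du\,\pi_\epsilon(x)\,dx\le\frac{Ca}{y'\vee\sqrt\epsilon}\min\Big(d_i,\frac a{y'}\Big).
\]
Use the first entry of the minimum if $m=0$ and the second if $m\ge1$. In both cases the bound is at most $\ell^Ce^{-\omega_r(Z_i)}$.

Since $\omega_r(Z_i)\le2\ell$, the first two probabilities are negligible, and $\PP_{\epsilon,0}(E_i)\le\ell^Ce^{-\omega_r(Z_i)}$. Summing~\eqref{eq:event} over the disjoint intervals $J_i'$ gives, on $\Omega$,
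\[
D(\PP_s\|\PP_{\epsilon,0})\ge\sum_{i\in\mathcal I}\big(\omega_r(Z_i)-C\log\ell\big).
\]
The right side has mean $\Theta+o(\ell^2)$ and second moment $O(\ell^4)$. By the Cauchy--Schwarz inequality, restricting it to $\Omega$ changes its mean by $O(\ell^{3/2})$. Now~\eqref{eq:weissman} completes the proof.
\end{proof}

\section{Fine truncation}

Well below $\epsilon_r$, both filters are close to optimal and we compare their excess errors. For $\kappa=0$ the residual is not close to Gaussian, so the argument must use the smoothing supplied by the observation noise and by the larger jumps.

Let $\xi$ be standard Gaussian white noise on a separable Hilbert space. For $\theta=(v,\Sigma)$, with $\Sigma\ge0$ of trace class, let $\mathcal N_\theta$ be the law of $\xi$ plus an independent $\mathcal N(v,\Sigma)$ vector. Put $|\theta|^2=\|v\|^2+\|\Sigma\|_{\rm HS}^2$. The next lemma is proved in Appendix~\ref{app:mix} by the familiar Hermite expansion of a Gaussian mixture; compare~\cite{WY}.

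\begin{lemma}\label{lem:mix}
Let $\theta$ be random, let $\theta_0=(0,\Sigma_0)$ be fixed, and put $d=|\theta-\theta_0|$. For each $n\ge2$ there is a constant $C_n$, depending only on $n$, such that
\[
D(\E\mathcal N_\theta\|\mathcal N_{\theta_0})\le C_n\big[|\E\theta-\theta_0|^2+(\E d^2)^2+\E d^n+(\tr\Sigma_0)^n\big].
\]
\end{lemma}

\begin{theorem}\label{thm:fine}
There is $\tau_0>0$ such that the following holds for all small $r$ and all $0<\epsilon\le\tau_0\epsilon_r$. If $0<\kappa<1$, then
\[
\RT-R^*\asymp r^\beta(\epsilon/\epsilon_r)^{2-2\kappa},\qquad \RG-R^*\asymp r^\beta(\epsilon/\epsilon_r)^{4-2\kappa}.
\]
If $\kappa=0$, then
\[
\RT-R^*\asymp r\ell^{-4m-3}(\epsilon/r)^2,\qquad \RG-R^*\asymp r\ell^{-8m-5}(\epsilon/r)^4 .
\]
\end{theorem}

\begin{proof}
Let $\eta=\epsilon_r$ if $\kappa>0$, and $\eta=r\ell^{2m+1}$ if $\kappa=0$. Split $[0,1]$ into $N=\lceil\lambda_\eta\rceil$ cells of length $\delta$, so that $\eta\delta^{2m+1}\asymp r$. Put $\tau=\epsilon/\eta\le\tau_0$ and
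\[
e_n=\delta M^{(n)}_\epsilon/\eta^n\asymp\delta\eta^{-\kappa}\tau^{n-\kappa}.
\]
Here $\delta\eta^{-\kappa}\asymp1$ if $\kappa>0$, while $\delta\asymp1/\ell\ge\tau$ if $\kappa=0$. Thus
\begin{equation}\label{eq:en}
c\tau^3\le e_2\le e_1\le C\tau^{1-\kappa}.
\end{equation}
By~\eqref{eq:weissman}, the theorem amounts to
\[
D(\PP_{0,0}\|\PP_{\epsilon,0})\asymp Ne_1^2,\qquad D(\PP_{0,0}\|\PP_{\epsilon,\epsilon})\asymp Ne_2^2 .
\]

\emph{Lower bounds.} Let $T$ be the statistic of Lemma~\ref{lem:test}(i) on one cell. Put $\chi=\psi/\sqrt r$ and $\vartheta=\chi^2/2-i\mu\chi$. Then $|\vartheta|\le C/\eta$, $\int\chi^2\asymp\delta/\eta$ and $\int\chi^4\asymp\delta/\eta^2$. Let $\Psi_{\epsilon,\zeta}$ be the L\'evy--Khintchine exponent of $\E e^{iT/\sqrt r}$ in the model $(\epsilon,\zeta)$. We have
\[
\Psi_{0,0}=-\frac12+\int\!\!\int_0^\infty(e^{-z\vartheta(u)}-1)Q(z)\,dz\,du,\qquad |\Psi_{0,0}|\le\frac12+C\delta\big(\lambda_\eta+M^{(1)}_\eta/\eta\big)\le C .
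\]
Expanding the exponential for $z\le\epsilon$ gives
\begin{align*}
\Psi_{0,0}-\Psi_{\epsilon,0}&=-M^{(1)}_\epsilon\int\vartheta\,du+O(\tau e_1),\\
\Psi_{0,0}-\Psi_{\epsilon,\epsilon}&=\tfrac12M^{(2)}_\epsilon\int(\vartheta^2+\mu^2\chi^2)\,du+O(\tau e_2).
\end{align*}
The integrands have real parts $\chi^2/2$ and $\chi^4/4$. If $\tau_0$ is small, the two differences are therefore small, with moduli of exact orders $e_1$ and $e_2$. So the values of $\E e^{iT/\sqrt r}$ differ by at least $ce_1$ and $ce_2$. Pinsker's inequality and summation over the cells give the lower bounds.

\emph{Upper bounds.} The three models share the jumps with $Z_i>\epsilon$. They differ only in an independent residual $W^{\rm res}$, which is the true one, zero, or Brownian. Call a cell good if it contains $P$ jumps with $Z_i>\eta$ at spread times. Cells are good independently, each with probability at least $c$. In each good cell select such jumps by a fixed rule based on the $(V_i,Z_i)$. Condition on all $(V_i,Z_i)$ with $Z_i>\epsilon$, and on the multipliers $U_i$ of those not selected. It suffices to bound the expected conditional relative entropy.

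Divide $[0,1]$ into blocks by cutting after each good cell. Consider a block $J$ of $k$ cells that ends with a good cell. Let $t_j,z_j,U_j$, $j\le P$, be the times, subordinator sizes and multipliers of its selected jumps. Using Lemma~\ref{lem:interp} with these nodes, define
\[
\Phi_u=\Big(\frac{\tilde g_u}{\sqrt r},\frac{b_1(u)}{\sqrt{z_1}},\dots,\frac{b_P(u)}{\sqrt{z_P}}\Big)\in L^2(J)\oplus\R^P,\qquad u\in J .
\]
The vector $\xi_J=(dB_0|_J,U_1,\dots,U_P)$ is white noise on this space. If the last block has no good cell, take $\Phi_u=g_u/\sqrt r\in L^2(J)$ and $\xi_J=dB_0|_J$ there, and omit the $\R^P$ component below. Put $\Xi_J=\xi_J+\int_J\Phi_u\,dW^{\rm res}(u)$. Since $g_u=\tilde g_u+\sum_jb_j(u)g_{t_j}$, for every $\phi\in L^2$ we have
\[
\int\phi\,dY=\text{a known term}+\sum_J\Big\langle\big(\sqrt r\,\phi|_J,\ (\sqrt{z_j}\,\langle\phi,g_{t_j}\rangle)_{j\le P}\big),\ \Xi_J\Big\rangle .
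\]
So in all three models $Y$ is the same function of the conditionally independent variables $\Xi_J$. It is enough to sum their relative entropies $D_J$.

Write $\lesssim$ for an inequality up to a factor $Ck^C$. Lemma~\ref{lem:interp} gives $\|\Phi_u\|^2\lesssim1/\eta$, and the same bound is immediate for a last block with no good cell. Let $Z_\epsilon$ be the subordinator formed by the jumps $Z_i\le\epsilon$. In the true model $\Xi_J$ has law $\E\mathcal N_\theta$, where
\[
\theta=(v,\Sigma)=\int_J(\mu\Phi_u,\ \Phi_u\otimes\Phi_u)\,dZ_\epsilon(u),\qquad |\E\theta|\lesssim e_1,\qquad \E|\theta-\E\theta|^2\lesssim e_2 .
\]
Also $|\theta|\lesssim\eta^{-1}\int_JdZ_\epsilon$, and the $l$-th cumulant of this last variable is $ke_l\le Ck\tau^{(1-\kappa)l}$. Fix an integer $n\ge6/(1-\kappa)$. By~\eqref{eq:en}, both $\E|\theta|^n$ and $e_1^n$ are $\lesssim\tau^6\lesssim e_2^2$.

For the model $(\epsilon,0)$, Lemma~\ref{lem:mix} with $\theta_0=0$ gives
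\[
D_J\lesssim e_1^2+(e_1^2+e_2)^2+e_2^2\lesssim e_1^2 .
\]
For the model $(\epsilon,\epsilon)$, subtract the common mean $\E v$ from $\Xi_J$. Apply the lemma to $\theta'=(v-\E v,\Sigma)$ and $\Sigma_0=\sigma_\epsilon^2\int_J\Phi_u\otimes\Phi_u\,du$. Since $\sigma_\epsilon^2-M^{(1)}_\epsilon=\mu^2M^{(2)}_\epsilon$,
\[
|\E\theta'-\theta_0|\lesssim e_2,\qquad \E d^2\lesssim e_2,\qquad \tr\Sigma_0\lesssim e_1,\qquad \E d^n\lesssim e_2^2 .
\]
Hence $D_J\lesssim e_2^2$.

Finally, the first $k-1$ cells of a block of $k$ cells are not good. The expected number of such blocks is therefore at most $N(1-c)^{k-1}$. Summing over $k$ gives the bounds $CNe_1^2$ and $CNe_2^2$.
\end{proof}

\section{Examples}

We take $g_0=1$. The case $m=0$ includes a directly observed Ornstein--Uhlenbeck process. The case $m=1$ includes the Langevin model with observed position.

\subsection{Normal-Gamma process}

Here $Q(z)=\nu z^{-1}e^{-\gamma^2z/2}$ with $\gamma>0$, so $\kappa=0$. For fixed $\epsilon\in(0,1]$ and $r\to0$, Theorem~\ref{thm:gamma} gives these asymptotic equivalents:
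\[
\begin{array}{c|ccc}
 & R^* & \RT & \RG\\ \hline
m=0 & \tfrac32\nu r\ell^2 & 2\nu r\ell^2 & \tfrac12\sigma_\epsilon r^{1/2}\rule{0pt}{2.8ex}\\[4pt]
m=1 & \nu r\ell^2 & \tfrac32\nu r\ell^2 & \tfrac{3\sqrt2}4\sigma_\epsilon^{1/2}r^{3/4}
\end{array}
\]
Discarding the residual multiplies the optimal error by $4/3$ or $3/2$, whatever the fixed level $\epsilon$. Approximating it changes the power of $r$. In the other direction, Theorem~\ref{thm:fine} shows that the Gaussian residual is the better choice when $\epsilon\le\tau_0r$ and $r$ is small. For exact filters, this answers the question in~\cite{TKG}.

\subsection{Normal tempered stable process}

Here $Q(z)$ is a multiple of $z^{-1-\kappa}e^{-bz}$, with $0<\kappa<1$ and $b>0$. Let $\epsilon=r^a$ with $0<a<\alpha$. Then $\epsilon\to0$, so the standardised residual converges to Brownian motion by~\cite{TKG}. Nevertheless, by Theorem~\ref{thm:stable}, $\RG/\RT$ grows at least as fast as a positive power of $1/r$.

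\subsection{Generalised hyperbolic process}

For the generalised inverse Gaussian subordinator with parameters $\lambda\in\R$ and $\delta,\gamma>0$, the L\'evy density in~\cite{TKG} involves the Hankel function $H_{|\lambda|}$. Since $y|H_{|\lambda|}(y)|^2\to2/\pi$ as $y\to\infty$, condition~\eqref{eq:ass} holds with $\kappa=1/2$ and $\nu=\delta/\sqrt{2\pi}$. For fixed $\epsilon\in(0,1]$, Theorem~\ref{thm:stable} gives these orders:
\[
\begin{array}{c|c|cccc}
 & \epsilon_r & R^* & R(\epsilon,\zeta_*) & \RT & \RG\\ \hline
m=0 & r^{2/3} & r^{2/3} & r^{2/3}\ell^{1/3} & r^{2/3}\ell^{2/3} & r^{1/2}\rule{0pt}{2.8ex}\\[2pt]
m=1 & r^{2/5} & r^{4/5} & r^{4/5}\ell^{1/5} & r^{4/5}\ell^{4/5} & r^{3/4}
\end{array}
\]

\section{Conclusions}

For the models considered, the value of a Gaussian residual depends on whether the observations can resolve the jumps that it replaces. If they cannot, matching moments reduces the excess error, with or without a central limit theorem. If they can resolve much smaller jumps, matching moments imposes an error floor far above the error of plain truncation. For $\kappa>0$, the best order in that regime is attained by matching only the jumps below a level close to $\epsilon_r$.

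The results concern exact posterior means of the observed output under continuous observation. They do not cover the unobserved state coordinates or the Monte Carlo error of a particle filter. The latter may be significant, since our bound for the truncated model uses jump configurations of small prior probability. For $\kappa=0$, the crossover between the two regimes has been located only up to a power of $\log(1/r)$.

\appendix

\section{Proofs of the local lemmas}\label{app:local}

Let $p(x)=\det(xI-\bA)$ and $q(x)=p(x)\bH(xI-\bA)^{-1}\bh$. Then $q$ is a polynomial of degree $P-m-1$ with leading coefficient $g_0$. Write $\partial$ for differentiation.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Laplace transforms show that, as distributions, $p(\partial)g_u$ equals $q(\partial)$ applied to the point mass at $u$. So $\phi=p(-\partial)\chi$ and $\psi=q(-\partial)\chi$ form a test pair for every smooth $\chi$ supported inside $J$.

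For (i), fix $\chi_0\in C_c^\infty(-\frac12,\frac12)$ with $g_0(-\partial)^{P-m-1}\chi_0=1$ on $[-\frac14,\frac14]$. Let $\chi(t)=\chi_0(x)$, where $x=(t-t_0)/\delta$ and $t_0$ is the centre of $J$. Then
\[
\phi(t)=\delta^{-P}\big[(-\partial)^P\chi_0(x)+O(\delta)\big],\qquad \psi(t)=\delta^{m+1-P}\big[g_0(-\partial)^{P-m-1}\chi_0(x)+O(\delta)\big].
\]
Divide both by $\|\phi\|\asymp\delta^{1/2-P}$.

For (ii), note that $q(-\partial)$ maps the polynomials onto themselves. Take fixed polynomial preimages of $1$ and $u$. Multiply them by a rescaled smooth cut-off that is supported inside $J$ and equals one near its middle half.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $u_0$ be the left end of $J$. The solutions of $p(-\partial)f=0$ have a basis $f_i(u)=(u-u_0)^i+O(|u-u_0|^P)$, $0\le i<P$, and these expansions may be differentiated. The matrix $(\delta^{-i}f_i(t_j))$ is within $O(\delta)$ of a Vandermonde matrix whose nodes lie in $[0,1]$ and are at least $1/(2P)$ apart. For small $\delta_0$ it has a uniformly bounded inverse. So there are solutions $b_j$ with $b_j(t_l)=\one(j=l)$ and with bounded coefficients in the basis $\delta^{-i}f_i$. Within distance $k\delta$ of $J$ they satisfy $|b_j|+\delta|b_j'|\le Ck^{P-1}$.

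By the Cayley--Hamilton theorem, $u\mapsto g(t-u)$ is a solution for each $t$. Hence $g(t-u)=\sum_jb_j(u)g(t-t_j)$, and $\tilde g_u$ vanishes to the right of $\{u\}\cup J$. It clearly vanishes to the left. As $|g(t)|\le Ct^m$ on $[0,1]$ and $m<P$, we get
\[
\|\tilde g_u\|^2\le Ck^{2P-2}(k\delta)^{2m+1}\le Ck^{4P}\delta^{2m+1}.
\]
For the last claim, only $t$ within distance $\delta$ of $J$ matter. There $|g_u(t)-g_{u'}(t)|\le C\delta^{m-1}|u-u'|$ if $m\ge1$. If $m=0$, this difference is at most $C$ for $t$ between $u$ and $u'$, and at most $C|u-u'|$ elsewhere. Combining these bounds with $|b_j'|\le C/\delta$ finishes the proof.
\end{proof}

\section{Gaussian mixtures close to white noise}\label{app:mix}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
The mean $v$ contributes at most $\|v\|^2/2$ to $D(\mathcal N_\theta\|\mathcal N_{\theta_0})$. The covariance contributes at most the symmetrised divergence
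\[
\tfrac12\tr\big[(\Sigma-\Sigma_0)(I+\Sigma_0)^{-1}(\Sigma-\Sigma_0)(I+\Sigma)^{-1}\big]\le\tfrac12\|\Sigma-\Sigma_0\|_{\rm HS}^2 .
\]
So $D(\mathcal N_\theta\|\mathcal N_{\theta_0})\le d^2$, and by convexity $D(\E\mathcal N_\theta\|\mathcal N_{\theta_0})\le1+\E d^n$. Let $\mathcal E=\{d\le1/8\}$. If $\tr\Sigma_0>1/8$ or $\PP(\mathcal E)<1/2$, then $\E d^n+(\tr\Sigma_0)^n\ge8^{-n}/2$ and the lemma follows. Assume that neither holds. Then $|\theta|\le1/4$ on $\mathcal E$.

The density $f_\theta$ of $\mathcal N_\theta$ with respect to white noise has the Wiener chaos expansion
\[
f_\theta=\sum_{i,l\ge0}\frac{I_{i+2l}(v^{\otimes i}\otimes\Sigma^{\otimes l})}{i!\,l!\,2^l},
\]
where $I_j$ is the $j$-fold Wiener integral. Indeed, both sides integrate against $e^{\xi(y)-\|y\|^2/2}$ to give $e^{\langle v,y\rangle+\langle y,\Sigma y\rangle/2}$. We have $\|I_j(h)\|_2\le\sqrt{j!}\,\|h\|$ and $(i+2l)!\le3^{i+2l}i!\,l!\,l!$. The $(i,l)$ term is therefore the diagonal of an $(i+l)$-linear map of $\theta$ into $L^2$, of norm at most $2^{i+l}$. So the series converges for $|\theta|<1/2$, and its first two derivatives are bounded by an absolute constant on $|\theta|\le1/4$. Taylor's formula and the bound $\E[d\one_{\mathcal E^c}]\le8\E d^2$ give
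\[
\big\|\E[f_\theta\mid\mathcal E]-f_{\theta_0}\big\|_2\le C\big(|\E\theta-\theta_0|+\E d^2\big),
\]
with $C$ absolute. Also $f_{\theta_0}\ge\det(I+\Sigma_0)^{-1/2}\ge e^{-1/16}$. Relative entropy is at most the $\chi^2$ divergence, so convexity yields
\[
D(\E\mathcal N_\theta\|\mathcal N_{\theta_0})\le e^{1/16}\big\|\E[f_\theta\mid\mathcal E]-f_{\theta_0}\big\|_2^2+\E[d^2\one_{\mathcal E^c}].
\]
The last term is at most $8^{n-2}\E d^n$.
\end{proof}

\end{document}
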